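# The Exact Consistency Threshold of Coefficient Regularization with Sobolev Kernels under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** ***We determine how fast the parameter $\lambda_m\to0$ of least squares coefficient regularization may decrease under strongly mixing sampling. The kernel is a Sobolev kernel of order $s>d/2$ on $[0,1]^d$, the outputs are bounded, the inputs have a density, and the error is the $L^2$ error after truncation. Let $a_n>0$ decrease to zero and put $k_m=\lambda_m^{-d/(4s)}$. The algorithm is consistent for all identically distributed samples with $\alpha_n=O(a_n)$ if and only if $\log(m/k_m)\big/\sum_{n\le m}(a_n/n)\to\infty$. Hence the condition $k_m=o(m)$, which suffices for independent samples, remains sufficient precisely when $\sum a_n/n<\infty$. Sufficiency comes from an entropy inequality for empirical distributions. Necessity comes from a stationary strongly mixing sequence that repeats its values at every time scale.***

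**Keywords:** Coefficient Regularization. Strong Mixing Condition. Consistency. Lower Bound.

## 1. Introduction and Main Results

A basic question about a regularization algorithm is how quickly its parameter may tend to zero without destroying consistency. For independent samples, the usual rule is that the number of degrees of freedom should be small compared with the sample size. This paper finds what replaces that rule under strong mixing.

Let $X=[0,1]^d$ and let $\rho$ be a distribution on $Z=X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho(x)=E(y\mid x)$. Each sample point $z_i=(x_i,y_i)$ has law $\rho$. Write

$$\mathcal E(f)=\int_Z(f(x)-y)^2d\rho,\qquad \mathcal E_z(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$

Let $K$ be a Mercer kernel on $X$, with sections $K_x$ and integral operator $L_Ku=\int u(x)K_x\,d\rho_X$. Throughout, its reproducing kernel Hilbert space $H_K$ is the Sobolev space $H^s(X)$, $s>d/2$, with an equivalent norm. Matérn kernels are examples.

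Coefficient regularization [2] is defined by $f_z=\sum_iv_{z,i}K_{x_i}$, where

$$v_z=\arg\min_{v\in\mathbb R^m}\Big\{\mathcal E_z\Big(\sum_{i=1}^mv_iK_{x_i}\Big)+\lambda m\sum_{i=1}^mv_i^2\Big\}.\tag{1.1}$$

With $Tf=\frac1m\sum_if(x_i)K_{x_i}$, the solution is [1, Lemma 2]

$$f_z=(T^2+\lambda I)^{-1}T\,\frac1m\sum_{i=1}^my_iK_{x_i}.\tag{1.2}$$

The strong mixing coefficient $\alpha_n$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $j$, all $A\in\sigma(z_i:i\le j)$ and all $B\in\sigma(z_i:i\ge j+n)$.

Luo and Chang [1] bounded $\|f_z-f_\rho\|_{\rho_X}$ for general Mercer kernels under a source condition of order $r$. For $r\le3/2$, their bound is at least a constant times

$$\lambda^{-1/2}\Big(\frac{1+\sum_{n<m}\alpha_n}{m}\Big)^{3/4}.$$

When $\alpha_n\asymp n^{-t}$, it therefore gives consistency only if $\lambda\gg m^{-\frac32\min\{t,1\}}$. When $\alpha_n\asymp(\log n)^{-2}$, it needs $\lambda\gg(\log m)^{-3}$. The analyses of Tikhonov schemes in [3–5] likewise give sufficient conditions through sums of the $\alpha_n$ or of their powers. Deb and Mukherjee [6] recover independent-sample rates for rich function classes under long-range dependence, but they assume the stronger $\beta$-mixing. To our knowledge, no necessary and sufficient condition was known under strong mixing.

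Let $\pi$ denote truncation to $[-2,2]$. We call the algorithm *consistent* if $E\|\pi f_z-f_\rho\|_{\rho_X}^2\to0$. This is equivalent to $E\int\min\{1,|f_z-f_\rho|^2\}d\rho_X\to0$, that is, to convergence of $f_z$ itself in measure.

Our results are as follows.

**Theorem 1** Let $a_n>0$ be nonincreasing with limit zero, and let $\lambda=\lambda_m>0$ tend to zero. Put

$$k_m=\lambda_m^{-d/(4s)},\qquad A_m=\sum_{n\le m}\frac{a_n}n,$$

and consider the condition

$$\frac{\log(m/k_m)}{A_m}\to\infty.\tag{1.3}$$

(i) If (1.3) holds, the algorithm is consistent for every $\rho$ whose marginal has a Lebesgue density and every sample sequence with $\alpha_n=O(a_n)$. Stationarity is not needed.

(ii) If (1.3) fails, there is a strictly stationary sequence with $\alpha_n=O(a_n)$, uniform $\rho_X$ and $f_\rho=0$ for which

$$\limsup_{m\to\infty}E\|\pi f_z-f_\rho\|_{\rho_X}^2>0.$$

In both examples above, (1.3) reduces to $\lambda\gg m^{-4s/d}$, and $4s/d>2$. Part (i) concerns the truncated error only. Part (ii) also applies to the untruncated error studied in [1], and its target satisfies every source condition.

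The two parts rest on two results that do not involve kernels. In both, $C$ is an absolute constant.

**Theorem 2** Partition $Z$ into $k<m$ measurable cells. Let $p$ be the vector of their probabilities and $\hat p$ the vector of their frequencies among $z_1,\dots,z_m$. Then

$$E\|\hat p-p\|_1\le C\left(\frac{1+\sum_{n\le m}\alpha_n/n}{\log(m/k)}\right)^{1/2}.\tag{1.4}$$

**Theorem 3** Let $\frac12\ge b_1\ge b_2\ge\dots\ge0$, and let $\rho=e^{-1}\rho_1+(1-e^{-1})\rho_0$ for distributions $\rho_0,\rho_1$. There is a strictly stationary sequence with marginal $\rho$ and $\alpha_n\le Cb_n$ that has the following form.

A random set of times is divided into random classes. Given this pattern, each class receives one draw from $\rho_1$, which is repeated at all its times. Each remaining time receives a draw from $\rho_0$. All draws are independent.

If $n_1,\dots,n_N$ are the sizes of the nonempty intersections of the classes with $\{1,\dots,m\}$, then

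$$E\sum_jn_j=\frac me,\quad EN\le5D_m,\quad EN^2\le30D_m^2,\quad E\sum_jn_j^2\le\frac{10m^2}{D_m},\tag{1.5}$$

for deterministic numbers $D_m$ with

$$1\le D_m\le2m\exp\Big(-\frac16\sum_{n\le m}\frac{b_n}n\Big).\tag{1.6}$$

Several ideas have earlier sources. Dyadic sums of mixing coefficients control variances under maximal correlation mixing, by Ibragimov's doubling argument [7]. Strong mixing gives no such variance bound, so we apply doubling to entropy. The series $\sum a_n/n$ also occurs in Berbee's strong law [8]. Poisson superpositions of sparse sets of times are familiar from stable processes [9]. Lemma 6 follows the approach of [10, 11] to overfitting in Sobolev spaces.

Below, $c$ and $C$ are positive constants that may change from line to line. Unless indicated otherwise, they depend at most on $K$, $s$ and $d$.

## 2. Estimation of the Approximation Error

Truncation does not increase $\mathcal E_z$, so

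$$\|\pi f_z-f_\rho\|_{\rho_X}^2\le\big[\mathcal E(\pi f_z)-\mathcal E_z(\pi f_z)\big]+\big[\mathcal E_z(f_z)-\mathcal E(f_\rho)\big].\tag{2.1}$$

We call the first bracket the sample error and the second the approximation error. Both estimates use the covariance inequality of Dehling and Philipp [12, Lemma 2.2].

**Lemma 1** Let $\xi,\xi'$ be bounded random vectors in a separable Hilbert space, whose $\sigma$-fields have strong mixing coefficient $\alpha$. Then

$$|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le15\alpha\|\xi\|_\infty\|\xi'\|_\infty .$$

**Lemma 2** If $\alpha_n\to0$ and $\lambda_m\to0$, then $\limsup_mE\,\mathcal E_z(f_z)\le\mathcal E(f_\rho)$.

Proof: Fix $u\in C(X)$ and put $f^u=\frac1m\sum_iu(x_i)K_{x_i}$. Use the coefficients $u(x_i)/m$ in (1.1). Since $f^u$ and $L_Ku$ are uniformly bounded,

$$\mathcal E_z(f_z)\le\mathcal E_z(L_Ku)+C_u\|f^u-L_Ku\|_K+\lambda\|u\|_\infty^2 .$$

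By Lemma 1, $E\|f^u-L_Ku\|_K^2\le C_u(1+\sum_{n<m}\alpha_n)/m\to0$. So the upper limit is at most $\mathcal E(L_Ku)$.

The space $H_K$ is dense in $L^2_{\rho_X}$. Hence the self-adjoint operator $L_K$ is injective there, and $L_K(C(X))$ is dense. Take the infimum over $u$. ∎

We also need to approximate Sobolev functions on small cubes. All cubes are axis-parallel, $\|\cdot\|_Q$ is the supremum norm on $Q$, and all polynomials have degree less than $s$.

Take non-overlapping cubes $Q\subset X$ of side $h$ and a function $g\in H_K$. The Bramble–Hilbert lemma (see [13], which includes fractional orders) and the Sobolev embedding give polynomials $P_Q$ with

$$\sum_Q\|g-P_Q\|_Q^2\le Ch^{2s-d}\|g\|_K^2 .\tag{2.2}$$

Every nonzero polynomial satisfies

$$\|\nabla P\|_Q\le Ch^{-1}\|P\|_Q,\qquad \big|\{x\in Q:|P(x)|\le\varepsilon\|P\|_Q\}\big|\le\gamma(\varepsilon)|Q|,\tag{2.3}$$

where $\gamma(\varepsilon)\to0$ as $\varepsilon\to0$. Both facts follow by scaling and compactness in a finite-dimensional space, since the zero set of $P$ has volume zero.

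**Lemma 3** For $0<\eta<1$ and $k\ge1$ there is a partition of $X$ into at most $C_\eta k$ cubes with the following property. Whenever $\|g\|_K\le k^{s/d}$, the cubes on which $\pi g$ oscillates by more than $\eta$ have total volume at most $\eta$.

Proof: Let $R$ be a large integer depending on $\eta$. Take the grid of side $1/\lceil Rk^{1/d}\rceil$ and divide each of its cubes $Q$ into $R^d$ equal subcubes. This gives at most $(2R^2)^dk$ subcubes.

By (2.2), the cubes with $\|g-P_Q\|_Q>\eta/4$ have total volume at most $C\eta^{-2}R^{-2s}\le\eta/2$. Consider any other $Q$ and write $P=P_Q$. On each subcube, $P$ oscillates by at most $C\|P\|_Q/R$.

If $\|P\|_Q\le\sqrt R$, this oscillation is at most $\eta/2$.

If $\|P\|_Q>\sqrt R$, a subcube on which $\pi P$ is not constant contains a point where $|P|\le2$. It therefore lies in $\{|P|\le CR^{-1/2}\|P\|_Q\}$. By (2.3), such subcubes fill at most a fraction $\eta/2$ of $Q$.

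On all remaining subcubes, $\pi g$ oscillates by at most $\eta/2+2(\eta/4)=\eta$. ∎

## 3. Estimates of the Sample Error

Let $H$ denote Shannon entropy in bits. Square roots of vectors are taken coordinatewise. The next inequality is known [14], and we include a proof.

**Lemma 4** For probability vectors $p,p'$,

$$H\Big(\frac{p+p'}2\Big)-\frac{H(p)+H(p')}2\ge1-\langle\sqrt p,\sqrt{p'}\rangle .$$

Proof: The left side equals $1-\sum_x\frac{p_x+p'_x}2H(t_x,1-t_x)$, where $t_x=p_x/(p_x+p'_x)$. So it suffices to show $H(t,1-t)\le2\sqrt{t(1-t)}$. For $t=(1+u)/2$,

$$1-H(t,1-t)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)\ln2},\qquad1-2\sqrt{t(1-t)}=\sum_{j\ge1}\binom{2j}j\frac{u^{2j}}{4^j(2j-1)} .$$

Both coefficient sequences sum to one, and the ratio of the second to the first increases with $j$. Since $u^{2j}$ is nonincreasing in $j$, the first series is at least the second. ∎

**Proof of Theorem 2.** For a block $B$ of consecutive times, let $p_B$ be its empirical distribution on the cells. Put $\varphi_B=\sqrt{p_B}$, which is a unit vector.

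Fix a block $I$ of length $2^J\le m$. Let $H_j$ be the average of $EH(p_B)$ over its dyadic sub-blocks of length $2^j$. Then $H_0=0$, and $H_J\le H(p)$ by concavity. Let $u_j$ be the average of $1-\langle E\varphi_B,E\varphi_{B'}\rangle$ over sibling blocks $B,B'$ of length $2^j$.

*Step 1: one doubling.* Delete the last $q=2^{\lfloor j/2\rfloor}$ observations of the earlier sibling $B$, without renormalizing. This changes $\varphi_B$ by at most $(q2^{-j})^{1/2}\le2^{-j/4}$. Lemma 1 and the Cauchy–Schwarz inequality give

$$E\langle\varphi_B,\varphi_{B'}\rangle\le\langle E\varphi_B,E\varphi_{B'}\rangle+15\alpha_q+2^{-j/4}.$$

By Lemma 4, $H_{j+1}-H_j\ge u_j-15\alpha_q-2^{-j/4}$. Summing over $j$ and using the monotonicity of $\alpha_n$, we get

$$\sum_{j<J}u_j\le H(p)+CW,\qquad W=1+\sum_{n\le m}\frac{\alpha_n}n .\tag{3.1}$$

*Step 2: blocks shorter than $k$.* The entries of $p_B$ are multiples of $2^{-j}$. Hence $E\varphi_B(x)\le\min\{\sqrt{p_x},2^{j/2}p_x\}$, and

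$$u_j\ge\sum_xp_x(1-2^jp_x)_+ .$$

Put $j_0=\lceil\log_2k\rceil$ and suppose $J>j_0$. For $p_x>0$,

$$\sum_{j<j_0}(1-2^jp_x)_+\ge\min\Big\{j_0,\log_2\frac1{p_x}\Big\}-2\ge\log_2\frac1{p_x}-\frac1{2^{j_0}p_x}-2 .$$

There are at most $2^{j_0}$ cells, so $\sum_{j<j_0}u_j\ge H(p)-3$. The entropy of $p$ now cancels in (3.1):

$$\sum_{j_0\le j<J}u_j\le CW.\tag{3.2}$$

*Step 3: longer blocks.* Let $V_B=1-\|E\varphi_B\|^2$ be the variance of $\varphi_B$. If $\tilde p_B$ is an independent copy of $p_B$, then

$$E\|p_B-p\|_1\le E\|p_B-\tilde p_B\|_1\le2E\|\sqrt{p_B}-\sqrt{\tilde p_B}\|\le\sqrt{8V_B}.$$

Also $1-\langle E\varphi_B,E\varphi_{B'}\rangle\ge(V_B+V_{B'})/2$. Since $p_I$ is the average of the $p_B$, convexity gives $u_j\ge\frac18(E\|p_I-p\|_1)^2$ for every $j<J$. By (3.2),

$$(E\|p_I-p\|_1)^2\le\frac{CW}{J-j_0}.$$

If $m/k\le2^8$, then (1.4) is trivial. Otherwise take $J=\lfloor\frac12\log_2(mk)\rfloor$, so that $J-j_0\ge\frac14\log_2(m/k)$. Divide $\{1,\dots,m\}$ into blocks of length $2^J$ and a remainder. The remainder contributes at most $2\sqrt{k/m}$ to $\|\hat p-p\|_1$, and (1.4) follows. ∎

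**Proof of Theorem 1(i).** Since $|y_i|\le1$, we have $\frac1m\sum_iy_iK_{x_i}=T^{1/2}g_0$ with $\|g_0\|_K\le1$. By (1.2),

$$\|f_z\|_K\le\sup_{t\ge0}\frac{t^{3/2}}{t^2+\lambda}\le\lambda^{-1/4}=k_m^{s/d}.$$

Fix $\eta\in(0,1)$. Take the cubes of Lemma 3 for $k=k_m$, and form their products with intervals of length at most $\eta$. This partitions $Z$ into at most $C'_\eta k_m$ cells.

The loss $(\pi f_z(x)-y)^2$ lies in $[0,9]$. It oscillates by at most $12\eta$ on each cell, except over a set of inputs of volume at most $\eta$. Comparing the loss with its cellwise infimum gives

$$\mathcal E(\pi f_z)-\mathcal E_z(\pi f_z)\le12\eta+9\sup_{|U|\le\eta}\rho_X(U)+9\|\hat p-p\|_1 .$$

Because $A_m\ge a_1>0$, we have $W=O(A_m)$, and (1.3) implies $m/k_m\to\infty$. Theorem 2 and (1.3) then give $E\|\hat p-p\|_1\to0$. The other two terms tend to zero with $\eta$, since $\rho_X$ has a density. Now apply (2.1) and Lemma 2. ∎

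## 4. The Lower Bound

We first build random finite sets of times. Put $\theta_j=b_{4^{j+1}}$ and $\Gamma_0=\{0\}$. For $j\ge1$, take the following independent ingredients:

- two copies $\Gamma',\Gamma''$ of $\Gamma_{j-1}$;
- a coin with success probability $\theta_j$;
- a gap $R$, uniform on the integers in $[4^j,2\cdot4^j)$.

Set

$$\Gamma_j=\begin{cases}\Gamma'\cup(\max\Gamma'+R+\Gamma''),&\text{on success},\\ \Gamma',&\text{on failure}.\end{cases}$$

By induction, $\max\Gamma_j<4^{j+1}$, and $\max\Gamma_j-\Gamma_j$ has the same law as $\Gamma_j$. Moreover,

$$M_j:=E|\Gamma_j|=\prod_{i=1}^j(1+\theta_i),\qquad E|\Gamma_j|^2\le2M_j^2 .\tag{4.1}$$

The last bound follows from $E|\Gamma_j|^2=(1+\theta_j)E|\Gamma_{j-1}|^2+2\theta_jM_{j-1}^2$.

Fix $J$ and define a measure on finite subsets of $\mathbb Z$ by

$$\mu=M_J^{-1}\sum_{t\in\mathbb Z}\mathrm{Law}(t+\Gamma_J).$$

It is invariant under translations and reflections, and $\mu\{S:i\in S\}=1$ for all $i$. For $n\ge1$, write $S^-=S\cap(-\infty,0]$ and $S^+=S\cap[n,\infty)$.

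**Lemma 5** If $f(\emptyset)=g(\emptyset)=0$, then

$$\Big|\int f(S^-)g(S^+)\,d\mu\Big|\le Cb_n\|f(S^-)\|_{L^2(\mu)}\|g(S^+)\|_{L^2(\mu)},$$

where $C$ is absolute.

Proof: Represent $\Gamma_J$ by a complete binary tree with an independent coin and gap at each internal node. A leaf is present if the coin succeeds at every node where its path turns right. Call an ancestor of a leaf *pending* if the path to the leaf turns left there.

The distance from a present leaf to the next one is the gap of its lowest successful pending ancestor. The gap ranges are disjoint and increase with the level. So this distance identifies the level of that ancestor, and it is the smallest gap among all successful pending ancestors.

Condition on a nonempty value of $S^-$, with maximum $-u$. This fixes the translation and the leaf at $-u$. The conditioning has two parts.

- The initial points of $S$ are prescribed. This involves only nodes that precede the leaf in left-to-right order.
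- At each pending ancestor, either the coin fails or the gap exceeds $u$. These events are independent, and each has probability at least $1/2$.

The variables at the nodes following the leaf therefore remain independent. At a pending ancestor of level $j$, the conditional probability of success with any specified gap is at most $2\theta_j4^{-j}$.

Let $\ell\ge n$. A point of $S\cap[\ell,2\ell)$ lies in the right subtree of a successful pending ancestor. The level $j$ of this ancestor satisfies $4^{j+1}>u+\ell$, so $\theta_j\le b_n$. The first point of that subtree lies in $[1,2\ell)$. Given the left subtree, this leaves at most $2\ell$ values for the gap. Hence

$$\mu\big(S\cap[\ell,2\ell)\ne\emptyset\mid S^-\big)\le\sum_{j:\,4^{j+1}>u+\ell}4\ell\,\theta_j4^{-j}\le22\,b_n\frac{\ell}{u+\ell}.$$

Put $\omega^+=(\min S^+)^{-1/2}$ and $\omega^-=(n-\max S^-)^{-1/2}$, each taken as zero when its set is empty. Summing over $\ell=n,2n,4n,\dots$ gives

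$$E_\mu(\omega^+\mid S^-)\le22\,b_n\sum_\ell\frac{\ell^{1/2}}{u+\ell}\le Cb_n(u+n)^{-1/2}=Cb_n\,\omega^- .$$

The reflection $i\mapsto n-i$ gives the same bound with the two sides exchanged. Integrate over the sets for which $S^-$ and $S^+$ are both nonempty. By Cauchy–Schwarz,

$$\int|fg|\,d\mu\le\Big(\int f^2\frac{\omega^+}{\omega^-}d\mu\Big)^{1/2}\Big(\int g^2\frac{\omega^-}{\omega^+}d\mu\Big)^{1/2},$$

and the two conditional bounds finish the proof. ∎

**Proof of Theorem 3.** Let $\Pi$ be a Poisson process of pairs $(S,\zeta)$ with intensity $\nu=\mu\otimes\rho_1$. If exactly one pair has $i\in S$, set $z_i=\zeta$ and place $i$ in the class of that pair. Otherwise draw $z_i$ independently from $\rho_0$. The first case has probability $e^{-1}$. The sequence is therefore strictly stationary with marginal $\rho$, and $E\sum_jn_j=m/e$.

*Mixing.* For square integrable functions $F,G$ of $\Pi$, the Fock space identity [15, Theorem 1.1] states that

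$$\mathrm{Cov}(F,G)=\sum_{q\ge1}\frac1{q!}\langle F_q,G_q\rangle_{L^2(\nu^q)}.\tag{4.2}$$

Here $F_q$ is the expectation of the $q$-fold difference of $F$ under the addition of $q$ given points, and $G_q$ is defined likewise.

Let $\mathcal H^\pm\subset L^2(\nu)$ consist of the functions of $(S^\pm,\zeta)$ that vanish when $S^\pm=\emptyset$. Let $\mathsf P^\pm$ be the orthogonal projections onto these spaces. Lemma 5, applied for each $\zeta$, gives $\|\mathsf P^-\mathsf P^+\|\le\min\{1,Cb_n\}$.

For events $A\in\sigma(z_i:i\le0)$ and $B\in\sigma(z_i:i\ge n)$, take $F=P(A\mid\Pi)$ and $G=P(B\mid\Pi)$. The events are independent given $\Pi$, so $P(A\cap B)-P(A)P(B)=\mathrm{Cov}(F,G)$. We have $F_q\in(\mathcal H^-)^{\otimes q}$ and $G_q\in(\mathcal H^+)^{\otimes q}$. Hence

$$|\langle F_q,G_q\rangle|\le\|\mathsf P^-\mathsf P^+\|^q\|F_q\|\|G_q\|\le Cb_n\|F_q\|\|G_q\|.$$

By (4.2) and Cauchy–Schwarz, $|\mathrm{Cov}(F,G)|\le Cb_n(\mathrm{Var}F\,\mathrm{Var}G)^{1/2}$. Thus $\alpha_n\le Cb_n$, uniformly in $J$.

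*Class sizes.* Let $4^j\le m<4^{j+1}$ and $J\ge j$. Put $D_m=m/M_j$. Since $M_j\le(3/2)^j$, we have $D_m\ge1$.

Each set $S$ is a union of pieces of level $j$, and different pieces are at distance at least $4^{j+1}$. So at most one piece of $S$ meets $\{1,\dots,m\}$. The set $\Gamma_J$ has $M_J/M_j$ pieces on average, and the shape of each is independent of its presence and starting point. The pieces therefore have intensity $M_j^{-1}\sum_t\mathrm{Law}(t+\Gamma_j)$.

At most $5m$ values of $t$ allow $t+\Gamma_j$ to meet $\{1,\dots,m\}$. Thus $N$ is bounded by a Poisson variable of mean at most $5D_m$. By (4.1), the expected sum of the squared class sizes is at most $5mM_j^{-1}\cdot2M_j^2$. This proves (1.5). For (1.6), note that

$$\log M_j\ge\frac12\sum_{i=1}^jb_{4^{i+1}}\ge\frac16\sum_{16\le n<4^{j+2}}\frac{b_n}n\ge\frac16\sum_{n\le m}\frac{b_n}n-\frac13 .$$

*The limit $J\to\infty$.* The class pattern is a random element of the compact space $\{0,1\}^{\mathbb Z\times\mathbb Z}$. Take a weak subsequential limit of its laws, and attach draws as in the statement.

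A finite window has finitely many patterns, so the finite-dimensional laws of $(z_i)$ converge in total variation. Stationarity and (1.5) pass to the limit. So does the mixing inequality for events depending on finitely many times, and it extends to all events by approximation. ∎

We now apply Theorem 3 to a particular $\rho$. Let $x$ be uniform on $X$ and let $y$ be an independent fair sign, so that $f_\rho=0$. Put $X_1=[0,e^{-1}]\times[0,1]^{d-1}$. Let $\rho_1$ and $\rho_0$ be $\rho$ conditioned on $x\in X_1$ and on $x\notin X_1$, respectively.

**Lemma 6** There are $c_*,c>0$, independent of $(b_n)$, $m$ and $\lambda$, such that $D_m\le c_*k_m$ implies $E\|\pi f_z\|_{\rho_X}^2\ge c$.

Proof: Write $D=D_m$.

*Step 1: many heavy, isolated points.* Call a class heavy if $n_j\ge m/(30D)$, and let $N'$ be the number of heavy classes. By (1.5), their expected total size is at least $m/e-m/6\ge m/5$. Cauchy–Schwarz and (1.5) give $EN'\ge D/250$. By the Paley–Zygmund and Markov inequalities, the event

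$$N'\ge D/500,\qquad N\le CD$$

has probability at least $c$. Condition on a pattern in this event.

The inputs $\xi_j$ of the classes are independent and uniform on $X_1$. Let $Q_j$ be the cube with center $\xi_j$ and side $h=\eta D^{-1/d}$. Call class $j$ isolated if $Q_j\subset X_1$ and $Q_j$ meets no other $Q_i$. This fails with probability at most $C(h+Nh^d)$, which is at most $1/4$ for a small fixed $\eta$.

Hence, with probability at least $1/2$, the set $\mathcal G$ of heavy isolated classes has $|\mathcal G|\ge D/1000$. Condition also on inputs for which this holds. The class labels $\varepsilon_j$ are still independent fair signs.

*Step 2: their labels are fitted.* Fix a smooth $\psi$ supported in $(-\frac12,\frac12)^d$ with $\psi(0)=1$, and put

$$F=\sum_{j\in\mathcal G}\varepsilon_j\psi\big((\cdot-\xi_j)/h\big).$$

The supports are disjoint. Scaling at integer orders and interpolation give $\|F\|_K^2\le C|\mathcal G|h^{d-2s}$. Also $F(x_i)=y_i$ on the classes in $\mathcal G$, and $F(x_i)=0$ at every other sample point.

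By (1.2), the output of the algorithm for the labels $F(x_i)$ is $g=(T^2+\lambda I)^{-1}T^2F$. Spectral calculus gives $\|g\|_K\le\|F\|_K$ and

$$\frac1m\sum_i(g(x_i)-F(x_i))^2=\|\lambda T^{1/2}(T^2+\lambda I)^{-1}F\|_K^2\le\lambda^{1/2}\|F\|_K^2 .$$

The classes in $\mathcal G$ are heavy and $\lambda^{1/2}=k_m^{-2s/d}$, so

$$\sum_{j\in\mathcal G}(g(\xi_j)-\varepsilon_j)^2\le C|\mathcal G|(D/k_m)^{2s/d}.$$

For small $c_*$, it follows that $|g(\xi_j)|\ge1/2$ for at least three quarters of $\mathcal G$.

*Step 3: the fit spreads over a fixed volume.* Choose $\varepsilon\in(0,1)$ with $\gamma(\varepsilon)\le1/2$. Let $Q_j'$ be the cube with center $\xi_j$ and side $\eta'h$, where $\eta'<1$. By (2.2), there are polynomials $P_j$ with

$$\sum_{j\in\mathcal G}\|g-P_j\|_{Q'_j}^2\le C(\eta')^{2s-d}|\mathcal G|.$$

For a small fixed $\eta'$, we have $\|g-P_j\|_{Q'_j}\le\varepsilon/8$ for at least three quarters of $\mathcal G$.

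At least half of $\mathcal G$ has both this property and that of Step 2. For such $j$ we have $\|P_j\|_{Q'_j}\ge1/4$, and (2.3) gives $|g|\ge\varepsilon/8$ on half of $Q'_j$. So $|g|\ge\varepsilon/8$ on a set of volume at least $\frac14|\mathcal G|(\eta'h)^d\ge c$.

Finally, reverse the labels of all classes in $\mathcal G$. This preserves the conditional law of the sample and changes $f_z$ into $f_z-2g$. Since $\max\{|f_z|,|f_z-2g|\}\ge|g|$ pointwise,

$$\|\pi f_z\|_{\rho_X}^2+\|\pi(f_z-2g)\|_{\rho_X}^2\ge c.$$

The two terms have the same conditional expectation, which proves the lemma. ∎

**Proof of Theorem 1(ii).** For some $C_1>0$, we have $\log(m/k_m)\le C_1A_m$ for infinitely many $m$. Take $b_n=\min\{\frac12,\Theta a_n\}$ with a constant $\Theta$, so that $\alpha_n=O(a_n)$. For these $m$, (1.6) gives

$$\frac{D_m}{k_m}\le2\exp\Big(C_1A_m-\frac16\sum_{n\le m}\frac{b_n}n\Big).\tag{4.3}$$

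Suppose first that $A_m\to\infty$, and choose $\Theta>6C_1$. Since $a_n\to0$, we have $\sum_{n\le m}b_n/n=\Theta A_m-O(1)$. The right side of (4.3) then tends to zero.

Suppose instead that $A_m$ is bounded. Every $a_n$ is positive, so $\sum_nb_n/n\to\infty$ as $\Theta\to\infty$. For large $\Theta$, the right side of (4.3) is eventually below any prescribed positive number.

In both cases Lemma 6 applies for infinitely many $m$. ∎

## 5. The Admissible Rates

Under the assumptions of Theorem 1, condition (1.3) takes the following forms.

| $a_n$ | Necessary and sufficient condition |
|---|---|
| $n^{-t}$, $t>0$ | $m/k_m\to\infty$ |
| $(\log(n+1))^{-t}$, $t>1$ | $m/k_m\to\infty$ |
| $(\log(n+1))^{-1}$ | $\log(m/k_m)/\log\log m\to\infty$ |
| $(\log(n+1))^{-t}$, $0<t<1$ | $\log(m/k_m)/(\log m)^{1-t}\to\infty$ |

**Corollary 1** In the setting of Theorem 1, the conditions $\lambda_m\to0$ and $k_m=o(m)$ guarantee consistency for all input densities and all sequences with $\alpha_n=O(a_n)$ if and only if $\sum a_n/n<\infty$.

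Proof: If the series converges, (1.3) says that $k_m=o(m)$. If it diverges, take $k_m=me^{-A_m}$. Then $k_m=o(m)$, and $k_m\to\infty$ because $A_m=o(\log m)$. But (1.3) fails. ∎

**Corollary 2** Let $a_n$ be as in Theorem 1. The histogram on $k_m\to\infty$ equal cubes of $X$ converges in expected $L^1$ distance, for every density and every identically distributed sequence with $\alpha_n=O(a_n)$, if and only if (1.3) holds.

Proof: The bias tends to zero for every density, so Theorem 2 gives sufficiency. If (1.3) fails, the preceding proof gives a sequence with uniform inputs and $D_m/k_m\le1/20$ infinitely often. For these $m$, the empty cubes inside $X_1$ have expected volume at least $e^{-1}-\frac14-o(1)$. This volume is a lower bound for the $L^1$ error. ∎

No such threshold exists under $\beta$-mixing. Coupling each residue class of times modulo $q$ with an independent sequence gives the standard bound $E\|\hat p-p\|_1\le\sqrt{kq/m}+2\beta_q$. With this in place of (1.4), the proof of Theorem 1(i) needs only $k_m=o(m)$, however slowly $\beta_q\to0$.

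We have not determined the threshold for the untruncated $L^2$ error, or for general Mercer kernels.
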